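# On the Worst-Example Flatness Bias of Mini-Batch Sharpness-Aware Minimization: A Stationary Analysis with Per-Example Hyperparameter Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a manifold of minima, Sharpness-Aware Minimization (SAM) reduces the Hessian trace at batch size one and the top Hessian eigenvalue at full batch. We identify a third bias that appears between these extremes in overparameterized models. Let $T_i$ be the sharpness of the loss of example $i$. We analyze normalized SAM on $n$ examples with batch size $1\ll b\ll n$, learning rate $\eta$, radius $\rho$, and label noise that vanishes relative to $\rho$. Suppose that the tangent kernel is close to diagonal plus low rank, and nearly diagonal on each batch. Then all but a vanishing fraction of the examples obey $T_i\le(1+o(1))\,b\sqrt{2\Gamma/(\pi_i\eta\rho)}$. Here $\Gamma$ is the mean mini-batch gradient norm, and $\pi_i$ is the fraction of $T_i$ in the diagonal part. When $\pi_i\approx1$ and the sharpest example is not an isolated outlier, the perturbation concentrates on the sharpest examples. The nonlinear iterates then follow, up to an explicit error, a subgradient flow of the *worst-example sharpness* $\max_iT_i$. In a two-branch network this flow raises both the trace and the top eigenvalue. For orthogonal gradients and large learning rates we also prove concentration without noise, with an explicit rate in $b$.

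## 1 Introduction

SAM (Foret et al. 2021) evaluates each gradient after an adversarial weight perturbation of radius $\rho$, with the aim of finding flat minima. Different measures of flatness select different minima, so one needs to know which measure SAM reduces at the batch sizes with which it is run.

Three lines of work bear on this question. (1) Wen, Ma, and Li (2023) prove that SAM reduces $\operatorname{Tr}H$ for $b=1$ and $\lambda_{\max}(H)$ for $b=n$, where $H$ is the Hessian. They note that their alignment mechanism need not hold for mini-batches. (2) Diffusion approximations find a penalty on the gradient noise, which is usually read as a penalty on the trace (Compagnoni et al. 2023; Luo et al. 2025). (3) Deng and Pang (2026) ask how $b$, $\eta$ and $\rho$ jointly constrain sharpness. They bound $\lambda_{\max}$ under the hypothesis that an example's loss is decoupled from its model gradient. Two gaps remain:

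- These results do not identify the measure of sharpness that governs the range $1\ll b\ll n$.
- An overparameterized model can change each residual separately, so the algorithm itself determines whether residuals and model gradients are decoupled.

We show that SAM couples them strongly. Each time example $i$ is drawn, its residual is multiplied by a factor that depends on $T_i$ and on the norm of the batch gradient. This norm is common to the batch. It settles at the value for which the sharpest examples are barely stable, and all other residuals decay. The batch gradient, and with it the perturbation, ends up supported on the sharpest examples.

Our contributions are:

- **A hyperparameter bound for individual examples** (Theorem 1). The proof assumes neither decoupling nor concentration of the gradient norm.
- **The implicit bias** (Theorems 2 and 3). When per-example gradients are nearly orthogonal, the bound is attained and SAM descends $\max_iT_i$. The selected minimum need not lie between those selected by the two known measures (Corollary 1).
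- **A noise-free version** (Theorem 4), valid for every $1\le b\le n$ under stronger assumptions.

All proofs are in the supplementary material.

## 2 Related Works

### 2.1 SAM and flat minima

Keskar et al. (2017) connected batch size to sharpness. Foret et al. (2021) and Andriushchenko and Flammarion (2022) observed that the benefit of SAM depends strongly on the batch used for the perturbation.

For SGD, linear stability bounds the Frobenius norm of the Hessian (Wu, Wang, and Su 2022). Stability of higher moments bounds higher moments of the per-example gradients (Ma and Ying 2021). The decoupling approximation comes from Mori et al. (2022). Label noise makes small-step SGD reduce the trace (Blanc et al. 2020; Li, Wang, and Arora 2022), which differs from the bias found here.

### 2.2 Understanding SAM

Bartlett, Long, and Bousquet (2023) show that full-batch SAM approaches a two-cycle on quadratics, and that this oscillation produces a drift toward smaller $\lambda_{\max}$. Our function $g$ is the rescaled gradient norm on their cycle. Our sign flips are a per-example version of their alternating change of variables.

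Long and Bartlett (2024) derive an edge of stability for SAM. They ask when SAM provably operates there, and what happens with mini-batches. Theorem 2 gives an answer for our class of models. Agarwala and Dauphin (2023) noticed that the diagonal of the tangent kernel enters the expected step of unnormalized mini-batch SAM. We determine the long-run effect of this diagonal for normalized SAM.

## 3 Theoretical Evidence

### 3.1 Background and Preliminaries

**Notation and Setup.** Let $f_i(w)\in\mathbb R$ be the output on example $i$, let $y_i$ be its label, and use the squared loss. At an interpolating minimum $\theta$, let $J$ have rows $\nabla f_i(\theta)^\top$, so that $H=J^\top J/n$. The loss of example $i$ has top Hessian eigenvalue $T_i=\|\nabla f_i(\theta)\|^2$, and $\operatorname{Tr}H$ is the mean of the $T_i$. Put

$$K=\frac\eta bJJ^\top,\qquad \tau_i=K_{ii}=\frac{\eta T_i}b,\qquad g(\tau)=\frac{\tau^2}{2-\tau}.$$

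Write $g_i=g(\tau_i)$, $\tau_*=\max_i\tau_i$ and $g_*=g(\tau_*)$. Norms are Euclidean or spectral unless marked. The vector $x_{\mathcal B}$ is $x$ with its entries outside $\mathcal B$ set to zero. The mean of the largest $\alpha$-fraction of the entries of $x\in\mathbb R^n$ is (Rockafellar and Uryasev 2000)

$$\operatorname{Top}_\alpha(x)=\min_t\Big\{t+\frac1{\alpha n}\sum_i(x_i-t)_+\Big\}.$$

**Sharpness-Aware Minimization.** Each step independently draws a uniform $b$-element subset $\mathcal B$ and a vector $\xi\sim N(0,I_n)$, and sets

$$\mathcal L_t(w)=\frac1{2b}\sum_{i\in\mathcal B}\Big(f_i(w)-y_i+\frac{\sigma\rho}{\sqrt\eta}\xi_i\Big)^2,\qquad w_{t+1}=w_t-\eta\nabla\mathcal L_t\Big(w_t+\rho\frac{\nabla\mathcal L_t(w_t)}{\|\nabla\mathcal L_t(w_t)\|}\Big).\tag{1}$$

**Remark.** The perturbation moves the batch outputs by order $\rho/\sqrt\eta$ in root mean square. So $\sigma\in(0,1]$ is the size of the label noise relative to the perturbation, and we are interested in $\sigma\to0$. Some genericity is necessary, since an example with zero residual and a gradient orthogonal to all others would never enter the perturbation. Arora, Li, and Panigrahi (2022) use small noise for a similar purpose.

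Fix $c\in(0,1)$. Positive constants $C,c'$ depend only on $c$, and $\mu>0$ is sufficiently small in terms of $c$.

**Assumption 1.** We have $1/\mu\le b\le\mu n$ and $c\le\tau_i\le2-c$. For every batch, the off-diagonal part of $K_{\mathcal{BB}}$ has norm at most $\mu$.

The last condition holds if all cosines between distinct per-example gradients are at most $\mu/(2b)$ in absolute value.

**Assumption 2.** $K=D+S+R$, where $D=\operatorname{diag}(d_i)$ with $d_i\ge c$, the matrix $S\succeq0$ has rank at most $\mu n$, and $\|R\|\le\mu$.

The matrix $S$ describes features shared between examples and may have a very large norm. We call $\pi_i=d_i/\tau_i$ the *private fraction* of example $i$. This structure is typical of kernel matrices in high dimension (El Karoui 2010; Ghorbani et al. 2021). Theorems 2 and 3 also need private fractions close to one.

**Assumption 3.** $S_{ii}\le\mu$ for all $i$, and $\operatorname{rank}S\le\mu n/b$.

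### 3.2 Worst-example flatness bias of SAM

We first linearize the model at $\theta$. In terms of the scaled residual $r=\sqrt\eta\,(f(w)-y)/\rho$, step (1) is exactly

$$s=(r+\sigma\xi)_{\mathcal B},\qquad G=\sqrt{s^\top Ks/b},\qquad \tilde s=s+\frac{(Ks)_{\mathcal B}}G,\qquad r'=r-K\tilde s.\tag{2}$$

Here $G=\eta\|\nabla\mathcal L_t(w_t)\|/\rho$. The perturbation is proportional to $\sum_is_i\nabla f_i$, a sum of nearly orthogonal vectors. The *share* of example $i$ in it is

$$p_i=\frac{\tau_is_i^2}{\sum_j\tau_js_j^2}.$$

**Lemma 1.** (Energy balance.) *Let $V=r^\top K^{-1}r$ and*

$$F(\tau,G)=(G+\tau)^2-\frac{2G(G+\tau)}\tau=2\big(g(\tau)-G\big)-\frac{2-\tau}\tau\big(G-g(\tau)\big)^2 .$$

*Under Assumptions 1 and 2,*

$$\frac{V'-V}b=\sum_ip_iF(\tau_i,G)+\frac{2\sigma\xi^\top\tilde s}b+O\big(\mu(1+G)^2\big).\tag{3}$$

*The chain (2) has a stationary law. Every stationary law satisfies $\mathbb EG^2\le C$, $\mathbb E\|r\|^2\le Cn$, and*

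$$\mathbb E\sum_ip_ig_i\ \ge\ \mathbb EG+c'\,\mathbb E\sum_ip_i(G-g_i)^2-C(\sigma+\mu).\tag{4}$$

**Definition 1.** (Stationary regime.) Fix any stationary law of (2), and set $\Gamma=\mathbb E\|\nabla\mathcal L_t(w_t)\|$ and $\bar p_i=\mathbb Ep_i$. For $\alpha\in(0,1]$ put

$$\varepsilon=\sigma+\frac{\mu^{1/8}}{\alpha\sigma^2},\qquad \varepsilon_*=\varepsilon+g_*-\operatorname{Top}_\alpha(g_1,\dots,g_n).$$

From any initialization, every limit point of the time-averaged laws is stationary. The choice $\alpha=\sigma=\mu^{1/32}$ gives $\varepsilon=2\mu^{1/32}$. The extra term in $\varepsilon_*$ is small unless the sharpest example is isolated from the top $\alpha$-fraction.

**Theorem 1.** (Per-example sharpness bound.) *Under Assumptions 1 and 2,*

$$\frac1n\sum_{i=1}^n\Big(\pi_i\frac{\eta T_i}b\Big(1+\frac{\rho T_i}{b\Gamma}\Big)-2\Big)_+\le\frac{C\mu^{1/8}}{\sigma^2}.\tag{5}$$

*With $\gamma_i=d_i\tau_i/(2-d_i)$, we also have*

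$$\operatorname{Top}_\alpha(\gamma)-C\varepsilon\ \le\ \frac{\eta\Gamma}\rho\ \le\ \sum_i\bar p_ig_i+C\varepsilon.\tag{6}$$

**Remark.** As $\varepsilon\to0$, Markov's inequality and (5) give

$$T_i\le(1+o(1))\,b\sqrt{\frac{2\Gamma}{\pi_i\eta\rho}}$$

for all but $o(n)$ examples. Our $\Gamma$ refers to the mini-batch gradient, whereas that of Deng and Pang refers to the full gradient.

Inequality (6) locates the perturbation. If $g_i\le g_0<g_*$ outside a set $I$, then

$$\sum_{i\in I}\bar p_i\ge\frac{\operatorname{Top}_\alpha(\gamma)-g_0-C\varepsilon}{g_*-g_0}.$$

A vanishing fraction of sufficiently sharp examples therefore takes a constant share, even when the private fractions are far from one. At $b=1$, every example has share exactly $1/n$.

**Theorem 2.** (Concentration on the sharpest examples.) *Under Assumptions 1–3,*

$$\sum_i\bar p_i(\tau_*-\tau_i)+\mathbb E(G-g_*)^2\le C\varepsilon_*.$$

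**Remark.** The equation $G=g_*$ can be written as $\eta\lambda(1+\rho\lambda/\|\nabla\mathcal L_t\|)=2$ with $\lambda=\max_iT_i/b$. This is the edge of stability of Long and Bartlett, with worst-example sharpness in place of the top eigenvalue. In particular, the threshold $2$ in (5) is attained. Since $p_i$ is comparable to the example's share of the batch loss, decoupling fails whenever the $T_i$ are spread out.

We now return to the nonlinear model. For a direction $v$ at $\theta$, let $M^v=\frac\eta b(\partial_vJ)J^\top$. Its diagonal entries are $\frac12\partial_v\tau_i$. Write $M^v_\circ$ for its off-diagonal part, and define

$$m_\theta(v)=\max_i|M^v_{ii}|+\frac1\mu\max_{\mathcal B}\|(M^v_\circ)_{\mathcal{BB}}\|+\inf_{\operatorname{rank}N\le\mu n/b}\Big(\|N\|+\frac1\mu\|M^v_\circ-NK\|\Big).$$

This quantity measures how well the structure of $K$ survives differentiation. Section 3.3 bounds it in examples.

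**Theorem 3.** (Limiting flow.) *Let the $f_i$ be $C^3$. Suppose that Assumptions 1–3 hold on a relatively open set of interpolating minima. Let $\mathcal K$ be a compact subset of that set, and let $w_0\in\mathcal K$. Run (1), stopping when the nearest minimum leaves $\mathcal K$.*

*As $\rho\to0$ with all else fixed, the paths $t\mapsto w_{\lfloor t/\rho^2\rfloor}$ are tight on bounded time intervals. Every limit is almost surely an absolutely continuous path $\theta(t)$ of minima. For almost every $t$ before it reaches the relative boundary of $\mathcal K$, there is a probability vector $\bar p$ such that*

$$\sum_i\bar p_i\tau_i\ge\tau_*-C\varepsilon_*,\qquad \Big|\Big\langle\dot\theta+\frac2{(2-\tau_*)^2}\sum_i\bar p_i\nabla\tau_i,\ v\Big\rangle\Big|\le C\sqrt{\varepsilon_*}\;m_\theta(v)\tag{7}$$

*for all tangent directions $v$. All quantities are evaluated at $\theta(t)$.*

**Remark.** With $\varepsilon_*=0$, (7) is the Riemannian subgradient flow of

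$$\Big(1-\frac{\eta}{2b}\max_iT_i(\theta)\Big)^{-1}.$$

This is an increasing function of worst-example sharpness. Within this regime, $\rho$, $\eta$ and $b$ change the speed of the limiting flow and leave its trajectories unchanged.

For orthogonal gradients and large learning rates, the noise can be removed and the dependence on $b$ made explicit. If a batch gradient vanishes, we skip the step and let $p$ be any probability vector.

**Theorem 4.** (Noise-free concentration.) *In (2), let $\sigma=0$, let $K$ be diagonal with $\tau_i\in[c,2-c]$, and let all initial residuals be nonzero. Suppose that $\alpha n\ge1$ examples have $\tau_i\ge\tau_\circ$, where $\tau_\circ\ge1$. Then, for $n\ge2$ and every $1\le b\le n$,*

$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\sum_ip_{t,i}(\tau_*-\tau_i)\le C\Big(\tau_*-\tau_\circ+\frac{n-b}{\alpha b(n-1)}\Big).$$

For instance, take two equally large groups whose values of $\tau_i$ differ by $\delta$. The flatter group receives a share of only $O(1/(b\delta))$, however large $n$ is.

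### 3.3 Examples of Applying the Theory

**Networks with high-dimensional inputs.** Let $f_i=\phi(Wx_i,a)$, where $W$ is the first layer and the smooth map $\phi$ comprises all later layers, with parameters $a$. Fix $\phi$, $n$ and $b$ with $1/\mu\le b\le\mu n$. Let the input dimension $k$ grow, with $\|x_i\|^2/k$ bounded and $\langle x_i,x_j\rangle/k\to0$ for $i\ne j$. For $\eta=\eta_0b/k$,

$$K_{ij}=\frac{\eta_0}k\big(\langle x_i,x_j\rangle\langle\nabla_1\phi_i,\nabla_1\phi_j\rangle+\langle\nabla_2\phi_i,\nabla_2\phi_j\rangle\big),$$

where the subscript $i$ denotes evaluation at $(Wx_i,a)$. The off-diagonal entries tend to zero uniformly over bounded $Wx_i$ and $a$. The same holds for $M^v$ when $v=(\dot W,\dot a)$ has bounded $\dot Wx_i$ and $\dot a$.

For large $k$, Assumptions 1–3 therefore hold with $S=0$ at every such minimum with $\tau_i\in[c,2-c]$. Moreover $m_\theta(v)=O(\max_i\|\dot Wx_i\|+\|\dot a\|)$, with a constant that does not depend on $n$ or $b$. Theorem 3 thus covers fully trained networks of any depth.

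**Separation from the trace and the top eigenvalue.** Consider two branches mixed by a trainable scalar $a$:

$$f_i=a\langle\beta',x_i'\rangle+(1-a)\langle\beta'',x_i''\rangle,\qquad y_i=0.$$

Take $n=5b^3$, $\eta=b$ and $\sigma=b^{-1/32}$. Let the $x_i'$ be orthogonal, with $\|x_i'\|^2=3$ for one fifth of the examples and $\|x_i'\|^2=1/2$ for the others. Let $\langle x_i'',x_j''\rangle=\mathbf 1_{i=j}+\varsigma$, where $\varsigma=1/(2b^2)$. On the line of minima $\beta'=\beta''=0$, as $b\to\infty$:

| Measure | Limit | Minimizer | Value at $a=\frac12$ | Value at $a=\frac14$ |
|---|---|---|---|---|
| $\operatorname{Tr}H$ | $a^2+(1-a)^2$ | $1/2$ | $1/2$ | $5/8$ |
| $\lambda_{\max}(H)/\varsigma$ | $(1-a)^2$ | $1$ | $1/4$ | $9/16$ |
| $\max_iT_i$ | $3a^2+(1-a)^2$ | $1/4$ | $1$ | $3/4$ |

**Corollary 1.** *For each $\delta>0$ there are $t_0$ and $b_0$ with the following property. For $b\ge b_0$, SAM started at $(a,\beta',\beta'')=(\frac12,0,0)$ is within $\delta$ of $(\frac14,0,0)$ at step $\lfloor t_0/\rho^2\rfloor$, with probability tending to one as $\rho\to0$.*

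Here SAM multiplies the trace by about $5/4$ and the top eigenvalue by about $9/4$.

**TLC-SAM.** Deng and Pang adapt $\rho$ by monitoring the relative error $\mathcal E$ of the first-order Taylor expansion along the perturbation. For the linearized batch loss, the first-order term is $\rho^2G/\eta$ and the remainder is $\rho^2\|(Ks)_{\mathcal B}\|^2/(2b\eta G^2)$. Theorem 2 gives

$$\mathcal E=\frac{\sum_ip_i\tau_i+O(\mu)}{2G}=\frac b{\eta\max_iT_i}-\frac12+o(1)$$

in probability as $\varepsilon_*\to0$. At stationarity the monitor therefore does not respond to the radius. It does estimate worst-example sharpness, without computing any per-example gradient.

## 4 Conclusions

When a model can fit its examples separately, normalizing by the batch gradient makes the examples compete for the perturbation, and the sharpest ones take it. This gives a per-example hyperparameter bound for diagonal-plus-low-rank kernels. For nearly orthogonal gradients it gives an implicit bias toward small worst-example sharpness.

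The analysis uses the squared loss, has no momentum, and requires the $T_i$ to be comparable up to a constant. We have not optimized the exponent $1/8$, and we report no experiments. Two questions remain open: the exact flow when private fractions stay away from one, and the removal of label noise beyond the setting of Theorem 4.

## Supplementary Material

### A. Basic estimates and proof of Lemma 1

Assumption 2 gives $K\succeq cI/2$ and $d_i\le\tau_i+\mu\le2-c/2$. Assumption 1 gives

$$\frac c2\|s\|^2\le bG^2\le2\|s\|^2,\qquad \frac{\tau_is_i^2}{bG^2}=(1+O(\mu))p_i,\tag{8}$$

$$\tilde s_i=\Big(1+\frac{\tau_i}G\Big)s_i+e_i,\qquad\|e\|\le C\mu\sqrt b,\qquad\|\tilde s\|\le C\sqrt b\,(1+G).\tag{9}$$

We use two facts about sampling. First, $\mathbb E\|x_{\mathcal B}\|^2=\frac bn\mathbb E\|x\|^2$ whenever $x$ is a function of $r$. Second, the indicator vector of $\mathcal B$ has covariance at most $\frac bnI$. So if the $X_i$ are independent of each other and of $\mathcal B$,

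$$\operatorname{Var}\sum_{i\in\mathcal B}X_i\le\frac bn\sum_i\mathbb EX_i^2.\tag{10}$$

Since $\tilde s$ is supported on $\mathcal B$,

$$V'-V=-2s^\top\tilde s+\tilde s^\top K\tilde s+2\sigma\xi^\top\tilde s.$$

By (9), the first two terms equal $\sum_i\tau_is_i^2F(\tau_i,G)/G^2+O(\mu b(1+G)^2)$. Now (8) gives (3).

We have $F\le C-c'G^2$ and $\|r_{\mathcal B}\|^2\le2\|s\|^2+2\|\xi_{\mathcal B}\|^2$. Young's inequality in (3) yields

$$V'\le V-c'\big(bG^2+\|r_{\mathcal B}\|^2\big)+C\big(b+\|\xi_{\mathcal B}\|^2\big).\tag{11}$$

With probability at least $b/n$, the batch contains a coordinate of $r$ of largest modulus. In that case $\|r_{\mathcal B}\|^2\ge cV/(2n)$. By Minkowski's inequality there is $\kappa=\kappa(n,c)>0$ with

$$\mathbb E[V'^2\mid r]^{1/2}\le(1-\kappa)V+Cb.\tag{12}$$

The transition kernel is weakly continuous in $r$ and $K$, because $s\ne0$ almost surely. With (12), the Krylov–Bogolyubov argument shows that time-averaged laws are tight and that their limit points are stationary. Iterating (12) and truncating shows that $\mathbb EV^2<\infty$ under every stationary law. Taking expectations in (11) gives the two moment bounds. Taking expectations in (3) then gives (4). ∎

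### B. Proof of Theorem 1

The proof must deal with two difficulties. The norm $G$ may fluctuate, and the shared features push on every residual. We use an $\ell_1$-type potential, whose batch averages concentrate under second moments alone. A penalty in its dual variable absorbs the shared features.

**Step 1: private coordinates.** Write

$$r=z+h+h^0,\qquad z=DK^{-1}r,\quad h=SK^{-1}r,\quad h^0=RK^{-1}r.$$

Then $\|z\|\le C\|r\|$ and $\|h^0\|\le C\mu\|r\|$, so also $\|h\|\le C\|r\|$. The update is $z'=z-D\tilde s$. In particular, $z_i$ changes only when $i$ is drawn.

Put $\delta=\mu^{1/8}$. Partition the examples into at most $C\delta^{-2}$ cells, in each of which $d_i$ and $\tau_i$ vary by at most $\delta$. Call a cell *large* if it has at least $\delta^3n$ elements. The other cells contain at most $C\delta n$ examples in total.

Fix a large cell $I$, and let $(d,\tau)$ be the values of one of its elements. Let $P$ be the orthogonal projection of $\mathbb R^I$ onto the restrictions to $I$ of vectors in the range of $S$. Then $\operatorname{Tr}P\le\mu n$ and $Ph_I=h_I$. Define

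$$\Phi(z)=\max_{u\in[-1,1]^I}\Big\{u^\top z_I+\frac\sigma2\sum_{i\in I}(1-|u_i|)-\frac1\delta\|Pu\|^2\Big\}.$$

Taking $u=0$ shows that $\Phi\ge\sigma|I|/2$.

**Step 2: one step of the potential.** In this step all expectations are conditional on $r$. Let $u$ be a measurably chosen maximizer, and put

$$\psi=u^\top z_I+\frac\sigma2\sum_{i\in I}(1-|u_i|)=\Phi+\frac1\delta\|Pu\|^2.$$

Set $u_i'=-u_i-(1-|u_i|)\operatorname{sign}\xi_i$ for $i\in\mathcal B\cap I$, and $u_i'=u_i$ otherwise. This vector is feasible, so $\Phi(z')\ge\Phi(z)+Y$, where

$$Y=\sum_{i\in\mathcal B\cap I}\Big[(u_i'-u_i)z_i-\frac\sigma2(1-|u_i|)\Big]-\sum_{i\in\mathcal B\cap I}u_i'd_i\tilde s_i-\frac{\|Pu'\|^2-\|Pu\|^2}\delta.$$

We bound the means of the three terms from below.

*First term.* Since $\mathbb E[u_i'\mid i\in\mathcal B]=-u_i$, its mean is at least $-2\psi b/n$.

*Second term.* Let $Z=\sum_{\mathcal B\cap I}u_i's_i$. By (9), the term is at least $-d(1+\tau/G)Z-Q_I$, where

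$$Q_I=C\sum_{i\in\mathcal B\cap I}\big(\delta(1+1/G)|s_i|+|e_i|\big).$$

Since $\mathbb E|\xi_i|\ge1/2$,

$$-\frac nb\mathbb EZ\ge u^\top r_I+\frac\sigma2\sum_{i\in I}(1-|u_i|)\ge\psi-\|Pu\|\|h_I\|-\|h^0_I\|_1.$$

By (10), $\operatorname{Var}Z\le b(1+\|r\|^2/n)$. The variable $\|s\|^2/\sigma^2$ stochastically dominates $\chi^2_b$, so $\mathbb EG^{-2}\le C/\sigma^2$. Put $\omega=d(1+\tau\,\mathbb E[1/G])\le C/\sigma$. Applying Cauchy–Schwarz to the covariance of $1/G$ and $Z$ gives

$$\mathbb E\big[-d(1+\tau/G)Z\big]\ge-\omega\,\mathbb EZ-\frac C\sigma\sqrt{b(1+\|r\|^2/n)}.$$

*Third term.* We have $\mathbb Eu'=(1-2b/n)u$. By (10), the covariance of $u'$ is at most $4(b/n)$ times the identity. Since $b\le n/2$,

$$\mathbb E\|Pu'\|^2\le(1-2b/n)\|Pu\|^2+4b\mu.$$

Now add the three bounds, multiply by $n/b$, and substitute $\psi=\Phi+\|Pu\|^2/\delta$. The terms containing $Pu$ combine to

$$\omega\Big(\frac{\|Pu\|^2}\delta-\|Pu\|\|h_I\|\Big)\ge-\frac{\omega\delta}4\|h_I\|^2.$$

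We obtain

$$\frac nb\,\mathbb EY\ge(\omega-2)\Phi-\mathcal R_I,\tag{13}$$

where

$$\mathcal R_I=\frac C\sigma\Big(\delta\|h_I\|^2+\|h^0_I\|_1+\frac n{\sqrt b}\sqrt{1+\|r\|^2/n}\Big)+\frac{4\mu n}\delta+\frac nb\mathbb EQ_I.$$

**Step 3: stationarity.** From now on, expectations are under the stationary law. Lemma 1, (8) and (9) give

$$\frac1n\sum_I\mathbb E\mathcal R_I\le\frac C\sigma\Big(\delta+\mu+\frac1{\delta^2\sqrt b}\Big)+\frac{C\mu}{\delta^3}+C(\delta+\mu)\le\frac{C\delta}\sigma.\tag{14}$$

Also,

$$|Y|\le\frac C\delta\sum_{i\in\mathcal B\cap I}\big(1+|z_i|+|\tilde s_i|+|(Pu)_i|\big),$$

and $\|Pu\|^2\le n$. Hence $\mathbb EY^2\le Cb^2/\delta^2$.

Extend the logarithm by its tangent line below $\sigma|I|/2$. The extension is increasing, and its second derivative is at least $-4/(\sigma|I|)^2$. Therefore

$$\log\Phi(z')-\log\Phi(z)\ge\frac Y\Phi-\frac{2Y^2}{\sigma^2|I|^2}.$$

The left side is integrable and has mean zero. Multiply by $|I|/b$ and use (13):

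$$\frac{|I|}n(\mathbb E\omega-2)_+\le\frac{2\,\mathbb E\mathcal R_I}{\sigma n}+\frac{Cb}{\sigma^2\delta^2|I|}.$$

By (14), the sum of the right sides over large cells is at most $C\delta/\sigma^2+C\mu/(\sigma^2\delta^7)\le C\delta/\sigma^2$. The small cells and the variation within cells contribute at most $C\delta/\sigma$. Thus

$$\frac1n\sum_i\big(d_i(1+\tau_i\mathbb E[1/G])-2\big)_+\le\frac{C\delta}{\sigma^2}.$$

Jensen's inequality gives $\mathbb E[1/G]\ge1/\mathbb EG=\rho/(\eta\Gamma)$, which proves (5).

Finally,

$$d_i\Big(1+\frac{\tau_i}{\mathbb EG}\Big)-2=\frac{2-d_i}{\mathbb EG}(\gamma_i-\mathbb EG),$$

and $(2-d_i)/\mathbb EG\ge c'$. Taking $t=\mathbb EG$ in the definition of $\operatorname{Top}_\alpha$ gives the left side of (6). The right side follows from (4). ∎

### C. Proof of Theorem 2

Assumption 3 gives $|d_i-\tau_i|\le2\mu$, so $\gamma_i=g_i+O(\mu)$. By (6), $\mathbb EG\ge g_*-C\varepsilon_*$. Substituting this into (4) gives

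$$\mathbb E\sum_ip_i(g_*-g_i)+c'\,\mathbb E\sum_ip_i(G-g_i)^2\le C\varepsilon_*.$$

Both terms are nonnegative. The theorem follows from $\tau_*-\tau_i\le C(g_*-g_i)$ and $(G-g_*)^2\le2(G-g_i)^2+C(g_*-g_i)$. ∎

### D. Proof of Theorem 3

We first compute the mean tangential force under a stationary law of (2). For random vectors, write $x\approx x'$ if $\mathbb E\|x-x'\|^2\le C\varepsilon_*b$. Theorem 2, (8), (9) and the bound $G^2\le C+2(G-g_*)^2$ give

$$s\approx r_{\mathcal B},\qquad \frac sG\approx\frac s{g_*},\qquad Ds\approx\tau_*s,\qquad\tilde s\approx\Big(1+\frac{\tau_*}{g_*}\Big)s=\frac2{\tau_*}s.\tag{15}$$

If $x$ is a function of $r$ and $x'$ is supported on $\mathcal B$, then

$$\mathbb E|x^\top x'|\le\Big(\frac bn\,\mathbb E\|x\|^2\;\mathbb E\|x'\|^2\Big)^{1/2}.\tag{16}$$

**Lemma 2.** *Under Assumptions 1–3, every fixed matrix $N$ of rank at most $\mu n/b$ satisfies $\mathbb E\|Nr\|^2\le C\varepsilon_*n\|N\|^2$.*

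*Proof.* Let $\Pi$ be the orthogonal projection onto the sum of the range of $S$ and the row space of $N$. It suffices to bound $\zeta^2=\mathbb E\|\Pi r\|^2/n$. The matrix $K_0=\tau_*I+S$ commutes with $\Pi$. Put $U=\Pi K_0^{-1}$, so that $0\preceq U\preceq\Pi/c$. Stationarity of $r^\top Ur$ gives

$$2\,\mathbb E\,r^\top UK\tilde s=\mathbb E\,\tilde s^\top KUK\tilde s.$$

Write $K=K_0+(D-\tau_*I)+R$. Then

$$r^\top UK\tilde s=(\Pi r)^\top\tilde s+(Ur)^\top(D-\tau_*I)\tilde s+(RUr)^\top\tilde s.$$

By (15) and (16), its mean is $2b\zeta^2/\tau_*+O(b\zeta\sqrt{\varepsilon_*})$.

On the other side,

$$\tilde s^\top KUK\tilde s\le2\tilde s^\top(\tau_*\Pi+S)\tilde s+C\|(K-K_0)\tilde s\|^2.$$

Here $(K-K_0)\tilde s\approx0$, and $\|S_{\mathcal{BB}}\|\le4\mu$ by Assumptions 1–3. Also, since $\|\Pi_{\mathcal{BB}}\|\le\min(1,\operatorname{Tr}\Pi_{\mathcal{BB}})$,

$$\mathbb E\,\tilde s^\top\Pi\tilde s\le Cb\big(\mathbb E\operatorname{Tr}\Pi_{\mathcal{BB}}+\mathbb E(G-g_*)^2\big)\le Cb\varepsilon_*.$$

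Hence $\zeta^2\le C(\zeta\sqrt{\varepsilon_*}+\varepsilon_*)$, which proves the lemma. ∎

**Lemma 3.** *Under Assumptions 1–3, with $q=K^{-1}r$,*

$$\Big|\frac1b\mathbb E\,\tilde s^\top M^v\Big(q+\frac sG\Big)-\frac2{(2-\tau_*)^2}\sum_i\bar p_i\,\partial_v\tau_i\Big|\le C\sqrt{\varepsilon_*}\,m_\theta(v).$$

*Proof.* For any admissible $N$, the off-diagonal part of $M^v$ contributes

$$\tilde s^\top M^v_\circ s/G+\tilde s^\top Nr+\tilde s^\top(M^v_\circ-NK)q.$$

By (8), (9), (16) and Lemma 2, the means of these terms are bounded in modulus by $Cb\max_{\mathcal B}\|(M^v_\circ)_{\mathcal{BB}}\|$, $Cb\sqrt{\varepsilon_*}\|N\|$ and $Cb\|M^v_\circ-NK\|$. Taking the infimum over $N$ puts them within the stated error.

For the diagonal part, apply Lemma 2 to $SK^{-1}=I-(D+R)K^{-1}$, which has norm at most $C$. It gives $h_{\mathcal B}\approx0$. Since $Dq=r-h-h^0$, (15) yields $q_{\mathcal B}\approx s/\tau_*$. Therefore

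$$\tilde s\approx\frac{2g_*}{\tau_*}\,\frac sG,\qquad q_{\mathcal B}+\frac sG\approx\frac{g_*+\tau_*}{\tau_*}\,\frac sG.$$

By (8) and Theorem 2, $\mathbb E\sum_i|s_i^2/(bG^2)-p_i/\tau_*|\le C\varepsilon_*$. Within the stated error, the diagonal part thus contributes

$$\frac{2g_*(g_*+\tau_*)}{\tau_*^3}\sum_i\bar p_iM^v_{ii}=\frac2{(2-\tau_*)^2}\sum_i\bar p_i\,\partial_v\tau_i.\qquad∎$$

The rest of the proof uses the occupation-measure method of averaging (Kurtz 1992). Constants may now depend on everything except $\rho$.

**Expansion.** Since $J$ has full row rank, the minima near $\mathcal K$ form a $C^3$ manifold. The nearest-point projection onto it is $C^2$ in a neighborhood. Let $\theta_t$ be the projection of $w_t$, let $r_t$ be the scaled nonlinear residual, and put $A_t=1+\|r_t\|+\|\xi_t\|$. Stop the process also when $A_t>\rho^{-2/3}$. Compute $s,G,\tilde s,q$ from $r_t$ and $K(\theta_t)$.

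The normalized gradient is $J(w_t)^\top s/\|J(w_t)^\top s\|$. For fixed $s\ne0$ this is Lipschitz in $w_t$, uniformly in $s$. So the perturbed point is

$$\tilde w=\theta_t+\frac{\rho\sqrt\eta}bJ^\top\Big(q+\frac sG\Big)+O(\rho^2A_t^2),$$

and

$$w_{t+1}-w_t=-\frac{\rho\sqrt\eta}bJ(\tilde w)^\top\big(\tilde s+O(\rho A_t^2)\big).$$

For a unit tangent vector $v$ we have $Jv=0$, and hence $J(\tilde w)v=(\partial_vJ)(\tilde w-\theta_t)+O(\rho^2A_t^2)$. The projection is constant along normal directions. Its derivative at the points involved is within $O(\rho A_t)$ of the tangential projector. Consequently

$$r_{t+1}=r_t-K\tilde s+O(\rho A_t^2),\qquad\theta_{t+1}=\theta_t+\rho^2X_t+O(\rho^3A_t^3),\tag{17}$$

where $X_t$ is the tangent vector defined by $\langle X_t,v\rangle=-\tilde s^\top M^v(q+s/G)/b$. It satisfies $\|X_t\|=O(A_t^2)$.

**Tightness.** Let $V_t=r_t^\top K(\theta_t)^{-1}r_t$. Before stopping, (17) shows that $V_{t+1}$ differs from its value under (2) by $O(\rho^{1/3}A_t^2)$. So (12) persists for small $\rho$, with $\kappa/2$ in place of $\kappa$.

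The fourth moments of $A_t$, on the event that the process has not stopped earlier, are therefore bounded. The additional stopping occurs within $O(\rho^{-2})$ steps with probability $O(\rho^{-2}\rho^{8/3})\to0$. The linear interpolations of $\theta_t$, in the time $t\rho^2$, have derivatives bounded in mean square. They are thus tight, and their limits are absolutely continuous. Also $\|w_t-\theta_t\|=O(\rho^{1/3})$.

**Identification of the limit.** The occupation measures $\rho^2\sum_t\delta_{(t\rho^2,r_t)}$ are tight as well. Pass to a subsequence along which they converge jointly with the paths, to a limit $dt\,\nu_t(dr)$. Let $\mathsf P_\theta$ be the transition operator of (2) at $\theta$.

For bounded Lipschitz $\varphi$, the sum $\rho^2\sum_t(\varphi(r_{t+1})-\varphi(r_t))$ telescopes and tends to zero. Its martingale part has variance $O(\rho^2)$. By (17) and weak continuity of $\mathsf P_\theta$,

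$$\int_0^{t_1}\!\!\int(\mathsf P_{\theta(t)}\varphi-\varphi)\,d\nu_t\,dt=0$$

for all $t_1$ before the boundary is reached. A countable determining class of functions $\varphi$ shows that $\nu_t$ is stationary for $\mathsf P_{\theta(t)}$ at almost every such time.

The martingale part of $\rho^2\sum_tX_t$ also has variance $O(\rho^2)$. The conditional mean of $X_t$ is continuous in $(\theta_t,r_t)$ and grows at most quadratically. The fourth-moment bound therefore lets us pass to the limit in (17). We conclude that $\dot\theta(t)$ is the mean of $X$ under $\nu_t$. Theorem 2 and Lemma 3 hold for every stationary law, so they give (7). ∎

### E. Proof of Theorem 4

For diagonal $K$ and $\sigma=0$, the computation of (3) is exact for every $b$. When $s=0$ we have $V'=V$ and $F(\tau_i,0)=\tau_i^2>0$. So in all cases

$$V'-V\le b\sum_ip_iF(\tau_i,G).$$

Write $\langle\cdot\rangle$ for the expected average over the first $N$ steps. Since $V\ge0$ and $F\le C-c'G^2$, as $N\to\infty$ we have

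$$\Big\langle\sum_ip_iF(\tau_i,G)\Big\rangle\ge-o(1),\qquad\langle G^2\rangle\le C+o(1),\qquad\mathbb E\|r_N\|^2=O(N).\tag{18}$$

Let $I$ be the set of $\alpha n$ examples in the statement, and let $X=|\mathcal B\cap I|/(\alpha b)$. Then $\mathbb EX=1$ and $\operatorname{Var}X\le(n-b)/(\alpha b(n-1))$. Abbreviate $\tau=\tau_\circ$ and $g=g(\tau_\circ)$, and put

$$G^+=(\tau-1)G+\tau^2=g+(\tau-1)(G-g),\qquad\ell=2g^2\log(G^+/G).$$

When $i\in I$ is drawn, $|r_i|$ is multiplied by $\tau_i-1+\tau_i^2/G\ge G^+/G>0$. These residuals never vanish, so $G>0$ whenever $X>0$. We read $X\ell$ as zero when $X=0$. Telescoping $\sum_{i\in I}\log|r_i|$, and using Jensen's inequality with the last bound in (18), gives $\langle X\ell\rangle\le o(1)$.

We claim that

$$\tau^2F(\tau,G)\le X\ell+C(X-1)^2.\tag{19}$$

A direct computation gives $\tau^2F(\tau,G)=(G^+)^2-G^2$. The function $x^2-2g^2\log x-(x-g)^2$ is convex, with its minimum at $g$. Since $1\le\tau\le2-c$, the point $G^+$ lies between $g$ and $G$. Hence, for $G>0$,

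$$\tau^2F-\ell\le(G^+-g)^2-(G-g)^2\le-c(G-g)^2.$$

There are three cases.

- If $G\ge g$, then $|\ell|\le2g(G-g)$. So $\tau^2F-X\ell\le-c(G-g)^2+C|X-1|(G-g)$, and Young's inequality gives (19).
- If $G<g$ and $X\ge1/2$, then $0\le F\le2(g-G)$. So $\tau^2F-X\ell\le C|X-1|(g-G)-\frac c2(G-g)^2$, and (19) follows in the same way.
- If $G<g$ and $X<1/2$, then $X\ell\ge0$ and $\tau^2F\le C\le4C(X-1)^2$.

Averaging (19) gives $\langle F(\tau_\circ,G)\rangle\le C\operatorname{Var}X+o(1)$.

Finally, $\partial_\tau F=2(G+\tau)+2G^2/\tau^2$ lies between $2c$ and $C(1+G^2)$ for all $\tau\in[c,2-c]$. Therefore

$$\sum_ip_iF(\tau_i,G)\le F(\tau_\circ,G)+C(1+G^2)(\tau_*-\tau_\circ)-2c\sum_ip_i(\tau_*-\tau_i).$$

Averaging this inequality and applying (18) proves the theorem. ∎

### F. Proof of Corollary 1

Let $A=\operatorname{diag}(\|x_i'\|^2)$, $\beta=(\beta',\beta'')$ and $\chi_i=\partial_af_i$. The vector $\chi$ is linear in $\beta$, and

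$$K=\underbrace{a^2A+(1-a)^2I}_{D}+\underbrace{(1-a)^2\varsigma\,\mathbf 1\mathbf 1^\top+\chi\chi^\top}_{S}.$$

The table follows from $H$ and $K/n$ having the same nonzero eigenvalues, together with $n\varsigma\to\infty$.

For large $b$, Assumptions 1–3 hold with $c=1/4$ and $\mu=1/b$ on the minima near the segment $\beta=0$, $a\in[1/8,5/8]$. Let $\mathcal K$ be a small compact neighborhood of this segment among the minima. With $\alpha=1/5$, we have $\varepsilon_*=O(b^{-1/32})$ on the segment.

If $v$ has no $a$-component, then $M^v=(\partial_v\chi)\chi^\top=O(\|\beta\|\|v\|)$. The tangential projection of the $a$-direction also has $\beta$-component $O(\|\beta\|)$. The limiting velocity found in Section D therefore satisfies $\|\dot\beta\|=O(\|\beta\|)$. By Grönwall's inequality, $\beta$ stays zero.

At $\beta=0$ the $a$-direction $v$ is tangent, and

$$M^v=aA-(1-a)(I+\varsigma\mathbf 1\mathbf 1^\top).$$

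Choose $N=-SK^{-1}/(1-a)$. Then $\|N\|\le C$ and $M^v_\circ-NK=(1-a)\varsigma I$. Also $\|(M^v_\circ)_{\mathcal{BB}}\|\le\mu$. Hence $m_\theta(v)\le C$.

By (7), the flatter group has total weight $O(\varepsilon_*)$, and

$$\dot a=-\frac{16}{(2-\tau_*)^2}\Big(a-\frac14\Big)+O(b^{-1/64}).$$

The coefficient is at least $4$. For large $b$ the path thus stays inside the segment, and $|a(t)-\frac14|\le\frac14e^{-4t}+O(b^{-1/64})$. This holds for every limit path, which proves the corollary. ∎
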